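# Tight thresholds for streaming K-center with costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study K-center clustering with opening costs and a hard budget, over a single pass stream in the oracle distance model, where the output must consist of stored points. We show that the approximation ratio is governed by the precision of the costs. Let the costs be integers at most $W$, fix $K\ge4$, and let the stream be arbitrarily long. Ratios below 3 need space linear in the stream length. For ratios strictly between 3 and 4, space polynomial in $W$ is necessary and sufficient. For ratios strictly between 4 and 5, space polylogarithmic in $W$ is necessary and sufficient. Above 5, constant space suffices. The lower bounds allow randomization. They refute, in this model, the claim of Guha (ICDT 2009) that streamstrapping gives a $3+\epsilon$ approximation in space depending only on $K$ and $\epsilon$. We also give a $5+\epsilon$ approximation in space polynomial in $K$, $1/\epsilon$ and $\log W$, and a $6+\epsilon$ approximation in space polynomial in $K$ and $1/\epsilon$. The best previously proved ratio was $7+\epsilon$.

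## 1 Introduction

A single pass algorithm must decide what to keep before it knows the scale of the answer. Running one copy for every guess of the scale makes the space depend on the precision of the input. Guha [7] asked what ratio can be achieved when the space may not depend on the stream length, the optimum or the precision. His streamstrapping technique gives a $2+\epsilon$ approximation for K-center in space $O(\frac K\epsilon\log\frac1\epsilon)$; see also McCutchen and Khuller [10]. A remark after Theorem 2 of [7] states that the same space gives a $3+\epsilon$ approximation for K-center with costs.

That problem has two numerical scales, the distances and the costs. Streamstrapping removes the dependence on the first. This paper is about the second.

**Question 1.** *How does the space needed for a given approximation ratio depend on the precision of the costs? At which ratio does the dependence disappear?*

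In the **K-center problem with costs** we are given $K$ and a budget $C$, followed by a stream of at most $n$ points of a metric space. Each point $p$ has a cost $c(p)\in\{0,\dots,W\}$. A nonempty set $S$ of input points is *feasible* if $|S|\le K$ and $c(S)=\sum_{p\in S}c(p)\le C$. Its *radius* is $\max_p d(p,S)$. We assume that a feasible set exists, and write $\mathcal E^*$ for the smallest radius of one.

We use the **oracle distance model** of [7], as formalized in [4, 6]. The algorithm sees the position and cost of each arriving point. It can ask for distances among its stored points and the arriving point. A discarded point cannot be recovered, and the output must consist of stored points. Our upper bounds count stored points and words, where a word holds a cost, a distance or a counter. Our lower bounds count only the points stored between arrivals, and allow unlimited other memory.

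Offline, Hochbaum and Shmoys [8] gave a polynomial time 3 approximation, and doing better is NP-hard [3]. Their algorithm picks well separated points and moves each to its cheapest neighbor. In a stream that neighbor may already be gone. This is the gap in the remark of [7]; it does not affect the numbered theorems there.

Kale [9] studied *knapsack center*, the case in which $K$ is the size of a largest set within the budget. In one pass and space linear in $K$, he obtained ratio $7+\epsilon$ with exhaustive search and $17+\epsilon$ in polynomial time. We know of no better proved ratio, and of no earlier lower bound that rules out the claim of [7].

**Our Contribution:**

1. We answer Question 1 for every fixed $K\ge4$ and every fixed ratio $\alpha\notin\{3,4,5\}$. For long streams the bounds in each row below are polynomially related. The lower bounds hold for randomized algorithms and the upper bounds are deterministic.

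   | Ratio | Space necessary | Space sufficient |
   |---|---|---|
   | $1\le\alpha<3$ | $\Omega(n)$ | $O(n)$ |
   | $3<\alpha<4$ | $\Omega(\min\{\sqrt n,\,W\})$ | $W^{O(1)}$ |
   | $4<\alpha<5$ | $\Omega(\min\{\sqrt n,\,\frac{\log W}{\log\log W}\})$ | $(\log W)^{O(1)}$ |
   | $\alpha>5$ | $\Omega(1)$ | $O(1)$ |

   The exponents on the right grow linearly with $K$. In particular, with space independent of $n$, $\mathcal E^*$ and $W$, the infimum of achievable ratios is exactly 5.

2. We give a polynomial time $5+\epsilon$ approximation in space $O(\frac{K^3\log W}{\epsilon}\log\frac1\epsilon)$. With exhaustive search we obtain ratio $6+\epsilon$ in space $\frac{K^{O(1)}}{\epsilon}\log\frac1\epsilon$, independent of $W$. Both apply to knapsack center and improve the ratios of [9], using a larger polynomial in $K$.

The lower bounds build on the sliding window lower bounds of Cohen-Addad, Schwiegelshohn and Sohler [4] and of Giliberti, Hajiaghayi and Monemizadeh [6]. As in [6], we hide a point in a random batch and compare with an unperturbed run. Our streams have no expirations. Instead the costs decrease over time, and a final point uses up just enough budget to make a prefix unaffordable. To reach ratio 5 we nest two such constructions, with all costs of the second lying between two consecutive costs of the first.

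The algorithms use two observations of Kale [9]. One should keep the cheapest point near each stored point, and an optimal center is easy to replace if it arrives after a stored point that it serves. Guessing the roles of a few points is also standard [1]. The main new step is to save money on one optimal center, which pays for rounding the costs of all the others.

**Roadmap:** Section 2 contains the algorithms. Section 3 gives the hard metric and the lower bounds for ratios below 3 and 4. Section 4 gives the lower bound for ratios below 5.

## 2 Upper bounds

Throughout this section $K,W\ge2$ and $0<\epsilon\le1/2$.

### 2.1 The setup: Thresholds and nets

Following [7], a *thresholded $\alpha$ approximation* receives a number $r>0$ before the stream. It either returns a feasible set of radius at most $\alpha r$ or fails, and it may not fail if $\mathcal E^*\le r$. The next lemma is streamstrapping with cheapest representatives (compare [7, 9]). We prove it for completeness.

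**Lemma 1.** *Let $3\le\alpha\le6$. A thresholded $\alpha$ approximation in space $s\ge K$ yields a single pass $\alpha+\epsilon$ approximation in space $O(\frac s\epsilon\log\frac1\epsilon)$. Polynomial running time is preserved.*

**Proof:** Let $\eta=\epsilon/20$. We run the doubling algorithm of [2]. It maintains a number $\ell\le\mathcal E^*$, initially 0, and a partition of the points seen into at most $K$ groups. The groups have leaders pairwise more than $4\ell$ apart, and every point is within $8\ell$ of its leader.

A new point joins a leader within distance $8\ell$ if there is one, and otherwise becomes a leader. If there are now $K+1$ leaders, let $\ell'$ be half their smallest pairwise distance. Then $2\ell<\ell'\le\mathcal E^*$. Keep a maximal set of leaders pairwise more than $4\ell'$ apart, merge each other group into that of a kept leader within $4\ell'$ of its own, and set $\ell=\ell'$. This restores the invariants, since $8\ell+4\ell'\le8\ell'$.

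We also store the set $Q$ consisting of a cheapest point of each group. Every point seen is within $16\ell$ of a point of $Q$ of no greater cost.

Run a thresholded copy for each integer power $r$ of $1+\eta$ in $[\ell,16\ell/\eta]$. When $\ell$ increases, start each newly required copy on the set $Q$ from just before the merge, and then feed it the rest of the stream. Such a copy has $\eta r>16\ell$ for the old value of $\ell$. Hence every input point is within $\eta r$ of a point of no greater cost that is fed to copy $r$. So the instance seen by this copy has optimum at most $\mathcal E^*+\eta r$, and its output has radius at most $(\alpha+\eta)r$ on the whole input.

At the end, also run the offline 3 approximation [8] on $Q$. Its radius on the whole input is at most its radius on $Q$ plus $16\ell$. Return the candidate with the smallest of these bounds.

If $\mathcal E^*\ge8\ell/\eta$, the offline bound is at most $3(\mathcal E^*+16\ell)+16\ell\le(3+8\eta)\mathcal E^*$. Otherwise let $r$ be the least power of $1+\eta$ with $r\ge\mathcal E^*/(1-\eta)$. Then $\ell\le r\le(1+3\eta)\mathcal E^*\le16\ell/\eta$, so copy $r$ is present. It does not fail, because $\mathcal E^*+\eta r\le r$. Its bound is at most $(\alpha+\eta)(1+3\eta)\mathcal E^*\le(\alpha+\epsilon)\mathcal E^*$. □

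It remains to design thresholded algorithms, and we scale so that $r=1$. When proving that an algorithm does not fail, we fix a feasible set $O$ of radius at most 1 and call its members *optimal centers*. Let $\mathrm{Ball}(p,\rho)$ be the set of stream points, past or future, within distance $\rho$ of $p$. We use two tools.

- The *net* of a substream keeps a point if it is at distance more than 2 from all points kept before. Every point $p$ of the substream is within 2 of a net point that arrived no later than $p$. No optimal center is within 1 of two points of a net. So we may, and always do, fail as soon as a net has $K+1$ points.

- To *watch* a point $y$ is to maintain a cheapest point $f(y)$ of $\mathrm{Ball}(y,1)$ among those arriving no earlier than $y$. If $d(y,o)\le1$ and $o$ arrives no earlier than $y$, then at the end $c(f(y))\le c(o)$ and $d(f(y),o)\le2$.

### 2.2 The solution: The Branching Algorithm

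The algorithm in Figure 1 is parametrized by a partition of the possible costs into $L$ classes. A *branch* is a list of at most $K$ regions which together contain all points seen so far. Each region $R$ has an *enlargement* $R^+$.

> **Algorithm Branch.** Start with one branch, the empty list. When a point $x$ arrives:
>
> 1. Feed $x$ to the net of its cost class. The points of these nets are called *anchors*. Let $a(x)$ be the first anchor of this class within distance 2 of $x$. For each anchor $a$ maintain a cheapest point $m(a)$ among the points $p$ with $a(p)=a$.
>
> 2. Consider each branch in which no region contains $x$. Delete it if it has $K$ regions. Otherwise replace it by all its extensions by one region that contains $x$ and has one of the following forms.
>    - A *watched region* $\mathrm{Ball}(x,2)$, with enlargement $\mathrm{Ball}(x,3)$. We start watching $x$.
>    - An *anchored region* $\mathrm{Ball}(a,3)\cap R^+$, where $a$ is an anchor and $R$ is already in the branch. Its enlargement is $\mathrm{Ball}(a,4)$.

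*Figure 1: The Branching Algorithm*

There are at most $KL$ anchors, so a branch has at most $1+K^2L$ extensions. Hence there are at most $(1+K^2L)^K$ branches at any time, and the space is $(KL)^{O(K)}$.

**Lemma 2.** *If $\mathcal E^*\le1$, then at the end there are a branch $R_1,\dots,R_k$ and distinct $o_1,\dots,o_k\in O$ with the following properties. If $R_i$ is the watched region of $x$, then $c(f(x))\le c(o_i)$. If $R_i$ is anchored at $a$, then $a=a(o_i)$.*

**Proof:** We follow one branch, maintaining $\mathrm{Ball}(o_i,1)\subseteq R_i$ for all $i$. Suppose $x$ lies in none of its regions, and let $o\in O$ be within 1 of $x$. Then $o$ differs from all earlier $o_i$, so the branch has fewer than $K$ regions. We assign $o$ to the next region, chosen as follows.

If $o$ arrives no earlier than $x$, choose the watched region of $x$. It contains $\mathrm{Ball}(o,1)$, and eventually $c(f(x))\le c(o)$.

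Otherwise $o$ has already arrived, so it lies in a region $R$ of the branch. Then $\mathrm{Ball}(o,1)\subseteq \mathrm{Ball}(a(o),3)\cap R^+$, and we choose this anchored region. □

### 2.3 Applications: Three thresholds

**Theorem 1.** *K-center with costs has deterministic single pass algorithms with*

*(a) ratio $3+\epsilon$ in space $(KW)^{O(K)}\cdot\frac1\epsilon\log\frac1\epsilon$;*

*(b) ratio $4+\epsilon$ in space $(K\log W)^{O(K)}\cdot\frac1\epsilon\log\frac1\epsilon$;*

*(c) ratio $5+\epsilon$ in space $K^{O(K)}\cdot\frac1\epsilon\log\frac1\epsilon$.*

**Proof:** In each case every final branch proposes at most $K$ points, with radius at most 3, 4 or 5 respectively. We return any proposal within the budget, and fail if there is none. By Lemma 1 it suffices to check that the branch of Lemma 2 is within the budget.

The *center* of the watched region of $x$ is $f(x)$, and the center of an anchored region is its anchor. Every point of $R$ is within 3 of the center of $R$, and every point of $R^+$ is within 4 of it.

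(a) Let each cost be its own class, and propose the centers of all regions. In the branch of Lemma 2, the center of $R_i$ costs at most $c(o_i)$.

(b) Use the classes $\{0\}$ and $[(1+\frac1K)^j,(1+\frac1K)^{j+1})$ for $j\ge0$, so $L=O(K\log W)$. If there is no anchored region, propose all centers, as in (a). Otherwise propose the centers of all regions except one anchored region whose anchor has the largest cost, say $\gamma$. The omitted region lies in the enlargement of an earlier region, so the radius is at most 4.

In the branch of Lemma 2, each anchored region satisfies $c(o_i)\ge\frac K{K+1}c(a(o_i))$. So each retained anchor costs at most $\frac{\gamma}{K+1}$ more than its optimal center. The optimal center of the omitted region costs at least $\frac{K\gamma}{K+1}$. Thus the proposal costs at most $c(O)$.

(c) Use a single class. Propose $f(x)$ for each watched region, and $m(a)$ for each region anchored at $a$. Since $d(a,m(a))\le2$, the radius is at most 5. Since $c(m(a(o_i)))\le c(o_i)$, the branch of Lemma 2 costs at most $c(O)$. □

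### 2.4 Space polynomial in K

We now guess the role of only one optimal center. Let $G$ be the net of the whole stream, and assign each point $p$ to the first point $g(p)\in G$ within distance 2. For $g\in G$ store a cheapest point $m(g)$ assigned to it so far, and let $\mu(g)=c(m(g))$.

The *capped net* $N(g,\theta)$ is the net of the points assigned to $g$ whose cost is at most $\theta$. We maintain it only while $\theta$ is *live* for $g$. In both algorithms, this means that $\mu(g)$ lies in a fixed interval with right endpoint $\theta$. Since $\mu(g)$ never increases, $\theta$ can become live only when the first point of its substream arrives. So every live capped net has seen its entire substream.

A *fork at $u$ of radius $\rho$* of a collection of nets is a copy made just after $u$ is processed. The copy continues to process the stream, but ignores all later points of $\mathrm{Ball}(u,\rho)$. We watch every point that enters the original collection or one of its forks.

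Call $o\in O$ *anticipated* if some watched point within distance 1 of $o$ arrived no later than $o$.

**Lemma 3.** *(i) If $o$ is anticipated, then at the end some stored point within 2 of $o$ costs at most $c(o)$. (ii) Suppose $v\in O$ is not anticipated, $u$ arrives no later than $v$, and $d(u,v)\le\rho-1$. Then the fork at $u$ of radius $\rho$ has no point within 1 of $v$.*

**Proof:** Part (i) is the property of watching. For (ii), such a point would be watched, so it arrives after $v$ and hence after $u$. It lies in $\mathrm{Ball}(u,\rho)$, so the fork ignores it. □

**Theorem 2.** *There is a deterministic polynomial time single pass $5+\epsilon$ approximation in space $O(\frac{K^3\log W}{\epsilon}\log\frac1\epsilon)$.*

**Proof:** We space the caps as in exponential histograms [5]. Call $\theta$ live for $g$ if, for some integer $0\le j\le\log_2W$, it is a multiple of $2^j$ and
$$\mu(g)\le\theta\le\mu(g)+(2K+1)2^j .$$
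The capped nets hold $O(K^3\log W)$ points. For each $g\in G$ let $Y_g$ be the fork of $G$ at $g$ of radius 3.

At the end, let $e(y)$ be a cheapest stored point within 3 of $y$. The proposals are
$$S_0=\{e(y):y\in G\},\qquad S_g=\{m(g)\}\cup\{e(y):y\in Y_g\}\quad(g\in G).$$
Each has radius at most 5. We return a feasible one if there is one. If all optimal centers are anticipated, then $S_0$ is feasible by Lemma 3(i).

Otherwise put $\Delta(o)=c(o)-\mu(g(o))$, using the final values of $\mu$. We claim that each $o\in O$ has a stored point within distance 2 of cost at most $c(o)+\Delta(o)/K$. Take the largest $j$ with $2^j\le\max\{1,\Delta(o)/K\}$, and round $c(o)$ up to a multiple $\theta$ of $2^j$. Then $\theta-c(o)\le2^j-1\le\Delta(o)/K$. Also $\Delta(o)<K2^{j+1}$, so $\theta$ is live for $g(o)$. The net $N(g(o),\theta)$ contains the required point.

Let $v$ maximize $\Delta$ among the unanticipated centers, and let $g=g(v)$. By Lemma 3(ii), the points of $Y_g$ are within 1 of distinct centers in $O\setminus\{v\}$. So $|S_g|\le K$. If $y\in Y_g$ is within 1 of $o$, then $c(e(y))\le c(o)+\Delta(v)/K$, by Lemma 3(i) if $o$ is anticipated and by the claim otherwise. Therefore
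$$c(S_g)\le c(v)-\Delta(v)+\sum_{o\in O\setminus\{v\}}\Big(c(o)+\frac{\Delta(v)}K\Big)\le c(O).$$
Lemma 1 completes the proof. □

**Theorem 3.** *There is a deterministic single pass $6+\epsilon$ approximation in space $O(\frac{K^7\log K}{\epsilon}\log\frac1\epsilon)$. It ends with an exhaustive search over its stored points.*

**Proof:** Now call $\theta$ live for $g$ if it is a power of $1+\frac1K$ and $\mu(g)\le\theta\le(K+1)\mu(g)$. The live capped nets hold $O(K^3\log K)$ points.

When $x$ arrives, first update $G$, $\mu$ and the capped nets. The *type* $\tau(x)$ is then a point $g\in G$ within 3 of $x$ with the smallest current $\mu(g)$. The *main table* has one net for the points of each type. We fork it at every point of $G$ with radius 4, and at each of its own points with radius 3. Each point entering any table permanently stores a snapshot of all currently live capped nets. There are $O(K^2)$ tables of $O(K^2)$ points each, which gives the space bound.

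At the end we search for a table and a feasible set $S$ of stored points such that:

1. for every $g\in G$, either $d(g,S)\le3$, or all points of type $g$ in the table are within 4 of $S$;
2. if the table is a fork at $u$ of radius $\rho$, then $d(u,S)\le6-\rho$.

A point that the table did not ignore is within 3 of its type, and within 2 of a table point of its type. Hence such an $S$ has radius at most 6. If all optimal centers are anticipated, Lemma 3(i) gives such a set for the main table.

Otherwise let $v$ be the most expensive unanticipated center, and put $\delta=c(v)/K$. Call $g\in G$ *cheap* if its final value $\mu(g)$ is at most $\delta$. We choose a fork as follows.

- *Case 1:* $\tau(v)$ is cheap. Take the fork at $u=\tau(v)$ of radius 4.
- *Case 2:* $\tau(v)$ is not cheap. Let $u$ be a point of type $\tau(v)$ in the main table that is within 2 of $v$ and arrived no later than $v$. Take the fork at $u$ of radius 3.

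Let $Y$ be the points of this fork whose types are not cheap. Let $O'$ be the optimal centers within 1 of some point of $Y$. By Lemma 3(ii), $v\notin O'$.

We claim that each $o\in O'$ has a stored point $e(o)$ within distance 2 of cost at most $c(o)+\delta$. By Lemma 3(i) we may assume that $o$ is not anticipated. Take $y\in Y$ within 1 of $o$. It arrived after $o$, and $d(y,g(o))\le3$. So at the arrival of $y$,
$$c(o)\ge\mu(g(o))\ge\mu(\tau(y))>\delta\ge c(o)/K.$$
The least power $\theta\ge c(o)$ of $1+\frac1K$ was therefore live for $g(o)$, and $\theta\le c(o)+\delta$. The copy of $N(g(o),\theta)$ in the snapshot of $y$ proves the claim.

Start with $S=\{e(o):o\in O'\}$. For each cheap $g$ pick $o_g\in O$ within 1 of $g$; these centers are distinct. If $o_g\notin O'$, add $m(g)$ to $S$. In Case 1, if $o_u\in O'$, use $m(u)$ in place of $e(o_u)$.

The chosen points correspond to distinct optimal centers, so $|S|\le K$. Also $c(S)\le c(O')+K\delta\le c(O)$.

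Every cheap $g$ is within 3 of $S$. A point of $Y$ is within 3 of some $e(o)$, and if that point was replaced, it is within $1+1+2=4$ of $m(u)$. So condition 1 holds. Condition 2 holds in Case 1 because $m(u)\in S$. It holds in Case 2 because $u\in Y$ and nothing was replaced. Lemma 1 completes the proof. □

## 3 Lower bounds for ratios below 4

In this section and the next, an *$\alpha$ approximation* is a randomized single pass algorithm in the oracle distance model. On every instance with at most $n$ points and costs in $\{0,\dots,W\}$, it must return, with probability at least $1/2$, a feasible set of stored points of radius at most $\alpha\mathcal E^*$. Let $s$ be the largest number of points it stores between arrivals. We will give distributions over inputs, so by averaging we may fix its random bits.

**The metric.** Fix integers $T,N\ge1$ and $t,t'\in\{1,\dots,T\}$. Take disjoint *batches* $A_1,\dots,A_T,B_1,\dots,B_T$ of $N$ points each, and five more points $q,h,o,x,z$. Write $A=\bigcup_iA_i$, $A_{\le t}=\bigcup_{i\le t}A_i$, and so on. We use the shortest path metric of the graph with these edges:

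- length 1: from $q$ to all of $A$, from $h$ to all of $B$, and from $o$ to $x$;
- length 2: from $h$ to all of $A_{\le t}$, and from $o$ to all of $B_{\le t'}$;
- length 3: from $o$ to all of $A_{\le t}$;
- length 5: from $z$ to $q$.

Distinct points of $A$ are at distance 2, and $z$ is at distance at least 5 from every other point. The other distances we need, between distinct points, are:

| | $A_{\le t}$ | $q$ | $A_{>t}$ | $B_{\le t'}$ | $B_{>t'}$ |
|---|---|---|---|---|---|
| $h$ | 2 | 3 | 4 | 1 | 1 |
| a point of $B$ | 3 | 4 | 5 | 2 | 2 |
| $o$ | 3 | 4 | 5 | 2 | 4 |
| $x$ | 4 | 5 | 6 | 3 | 5 |

To check this, split the graph into the sides $A\cup\{q,z\}$ and $B\cup\{h,o,x\}$. All crossing edges join $A_{\le t}$ to $h$ or $o$. Leaving a side and returning never helps. It costs at least 4 between points of $A_{\le t}$, compared with 2 inside their side, and at least 5 between $h$ and $o$, compared with 3. This gives the last two columns. A point $p$ of the second side is at distance $\min\{d(p,h)+2,\,d(p,o)+3\}$ from each point of $A_{\le t}$. The point $q$ is one unit further, and $A_{>t}$ is two units further.

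Thus $h$ looks like a point of $A_t$ until that batch ends, and $o$ looks like a point of $B_{t'}$ until that batch ends. We use this through the following coupling, as in [6].

**Lemma 4.** *Suppose a point $p$ of a stream is replaced by a point $p'$ of the same cost. Suppose $p$ and $p'$ have the same distance to every other point that arrives by the end of the batch of $p$. If a deterministic algorithm does not hold $p$ at the end of that batch on the original stream, then on the two streams it always stores the same positions, and it outputs the same positions.*

**Proof:** Until the batch ends, all costs and oracle answers agree, so the runs agree. Afterwards the replaced position is not stored and cannot appear in a query. So the runs continue to agree. □

We call the stream before replacement the *decoy*. It is itself a legal instance, so the space bound applies to it. Batches always arrive in increasing order of index. The first bound is a routine warm-up, in the spirit of Theorem 9 of [7].

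**Theorem 4.** *For $K\ge2$, $W\ge1$ and $\alpha<3$, every $\alpha$ approximation stores $\Omega(n)$ points.*

**Proof:** Take $T=1$, $N=n-2$ and a point $b\in B$. The decoy is $A,q,b$. All costs are 0 except $c(b)=1$, and $C=0$. The real stream replaces a uniformly random $a\in A$ by $h$. Then $\{q,h\}$ is feasible and has radius 1.

The decoy run does not depend on $a$, so it holds $a$ at the end of $A$ with probability at most $s/N$. If it does not, then by Lemma 4 the real run loses $h$. All other affordable points are at distance at least 3 from $b$. Hence $s\ge N/2$. □

**Theorem 5.** *For $K\ge3$ and $\alpha<4$, every $\alpha$ approximation stores $\Omega(\min\{\sqrt n,W\})$ points. This holds even on instances where every set within the budget has at most three points.*

**Proof:** Let $N=T$ be the largest integer with $T^2+3\le n$ and $2T+1\le W$. Choose $t$ uniformly, put $t'=1$, and fix $b\in B$. The decoy is $A,q,b,z$. The budget is $C=2T$. Each point of $A_i$ costs $2T+1-i$, and
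$$c(q)=0,\qquad c(b)=2T+1,\qquad c(z)=t-1.$$
A set within the budget omits $b$ and contains at most one point of $A$, so it has at most three points.

The real stream replaces a uniformly random $a\in A_t$ by $h$, at the same cost. The set $\{q,h,z\}$ costs exactly $C$ and has radius 1.

Consider two events in the decoy run.

1. The point $a$ is stored at the end of $A_t$. Given $t$, the run does not depend on $a$, so this has probability at most $s/N$.
2. Some point of $A_t$ is stored at the end of $A$. Up to then the run does not depend on $t$, so this has probability at most $s/T$.

Suppose neither occurs. By Lemma 4, the real output avoids $A_t\cup\{h\}$. If its radius is less than 4, it contains $z$, which leaves a budget of $2T+1-t$. It also contains a point at distance less than 4 from $b$. By the table, this point is $b$ or lies in $A_{<t}$. Each of these costs more than $2T+1-t$, so the algorithm is wrong. Hence $2s/T\ge1/2$. □

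Theorem 5 already rules out a $3+\epsilon$ approximation, for $\epsilon<1$, in space depending only on $K$ and $\epsilon$. By its second sentence, the same holds for knapsack center.

## 4 Lower bound for ratios below 5

In Theorem 5 the free point $q$ serves $b$ at distance 4. We therefore hide a second center $o$ among the points served by $h$. Its neighbor $x$ is at distance 5 from $q$. The difficulty is that one budget must now exclude two prefixes, $A_{<t}$ and $B_{<t'}$, even if the algorithm spends the money for both $h$ and $o$ on a single point. This forces widely separated costs, and Theorem 1(b) shows that large costs cannot be avoided.

**Theorem 6.** *For $K\ge4$ and $\alpha<5$, every $\alpha$ approximation stores $\Omega(\min\{\sqrt n,\frac{\log W}{\log\log W}\})$ points.*

**Proof:** Let $N=T$ be the largest integer with $2T^2+3\le n$ and $(2T+2)^T\le W$. It suffices to show $s\ge T/8$.

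Put $\Lambda=2T+2$ and $C=\Lambda^T$. Choose $t,t'$ independently and uniformly. The decoy is $A,B,q,x,z$. Let
$$w=\Lambda^{T-t},\qquad D=w+2(T+1-t')w,$$
so that $D\le(2T+1)w<\Lambda w\le C$. The costs are as follows.

| point | in $A_i$ | in $B_j$ | $q$ | $x$ | $z$ |
|---|---|---|---|---|---|
| cost | $\Lambda^{T-i}$ | $2(T+1-j)w$ | $0$ | $C$ | $C-D$ |

All of them lie in $\{0,\dots,W\}$.

Choose $a\in A_t$ and $b\in B_{t'}$ independently and uniformly. The real stream replaces $a$ by $h$ and $b$ by $o$, at the same costs. Then $c(h)+c(o)=D$, so $\{q,h,o,z\}$ costs exactly $C$. Its radius is 1, because $q$ serves $A$, $h$ serves $B$, and $o$ serves $x$.

Consider four events in the decoy run.

1. The point $a$ is stored at the end of $A_t$.
2. The point $b$ is stored at the end of $B_{t'}$.
3. Some point of $A_t$ is stored at the end of $A$.
4. Some point of $B_{t'}$ is stored at the end of $B$.

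Given $t$ and $t'$, the decoy does not depend on $a$ or $b$. So events 1 and 2 each have probability at most $s/N$.

The budget, and the costs and distances within $A$, do not depend on $t$. So event 3 has probability at most $s/T$. Given $t$, the costs and distances within $A\cup B$ do not depend on $t'$. So event 4 has probability at most $s/T$.

Suppose none of the four events occurs. We apply Lemma 4 twice. First replace $b$ by $o$; they have the same distance to every other point of $A\cup B_{\le t'}$. This leaves the run unchanged, so event 1 still does not occur. Then replace $a$ by $h$; they have the same distance to every other point of $A_{\le t}$. Thus the real run agrees with the decoy run, and its output $S$ avoids $A_t\cup B_{t'}\cup\{h,o\}$.

Suppose $S$ is feasible and has radius less than 5. Then $z\in S$, so every other member of $S$ costs at most $D$. Some member is at distance less than 5 from $x$. By the table of distances there are three possibilities.

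- It is $x$, which costs $C>D$.
- It lies in $A_{<t}$, and costs at least $\Lambda w>D$.
- It lies in $B_{<t'}$, and costs at least $c(o)+2w=D+w$.

Each is a contradiction. So the algorithm succeeds with probability at most $4s/T$, and $s\ge T/8$. □

Theorems 1, 4, 5 and 6 give the table in the introduction; the upper bound in its first row stores the whole input. The lower bound proofs never use the size of the output, so they also apply to algorithms that open more than $K$ centers within the budget.

Several questions remain. We have not determined the exponents in the two middle rows, or the behavior at the exact ratios 3, 4 and 5. If the space must be polynomial in $K$ and independent of $n$, $\mathcal E^*$ and $W$, Theorems 3 and 6 place the threshold between 5 and 6, and we leave its value open.
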